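\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}^2}
\newcommand{\cS}{\mathcal{S}^2}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of a corrected stochastic maximum principle for recursive optimal control problems with varying terminal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: Wang and Yang stated a maximum principle for controlled forward-backward stochastic differential equations (FBSDEs) that stop when the mean of a function of the forward state reaches a threshold. We give a short proof of it in a corrected form. A correction is needed: in the two cases where the threshold is reached, the printed pointwise inequalities are false, and the integrated inequality can also fail without some regularity at the terminal time. Under the original assumptions, together with a Lebesgue point condition in these two cases, we prove the integrated inequalities and a pointwise principle containing one more adjoint process. The third case is proved as printed. The proof uses no variational equations. It consists of one expansion in the control and the horizon, applied once to the cost and once to the constraint.

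\section{Introduction}

A recursive control problem with a fixed horizon $s\in[0,T]$ has the cost functional
\begin{equation}\label{cost}
J(u,s)=\E\Big[\int_0^s l(t,X^u(t),Y^u(t),Z^u(t),u(t))\,dt+\beta(X^u(s))+\gamma(Y^u(0))\Big],
\end{equation}
where the state solves
\begin{equation}\label{state}
\begin{cases}
dX^u=f(t,X^u,u)\,dt+\sigma(t,X^u,u)\,dW, & X^u(0)=x_0,\\
dY^u=g(t,X^u,Y^u,Z^u,u)\,dt+Z^u\,dW, & Y^u(s)=\Psi(X^u(s)).
\end{cases}
\end{equation}
The maximum principle for this problem on a convex control domain is due to Peng \cite{Peng}.

For forward systems, Yang \cite{Yang20} let the control determine the horizon through
\begin{equation}\label{time}
\tau^u=\inf\{t\in[0,T]:\E[\Phi(X^u(t))]\ge\alpha\}\wedge T .
\end{equation}
Shi and Yang \cite{ShiYang} treated non-convex control domains, and Yang \cite{Yang25} treated more general mean constraints, again for forward systems. Wang and Yang \cite{WY} studied the minimization of $J(u,\tau^u)$ for the FBSDEs \eqref{state}. Their main result, \cite[Theorem 2.5]{WY}, distinguishes three cases for an optimal control $\bar u$:

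(i) $\tau^{\bar u}<T$;

(ii) the set in \eqref{time} is $\{T\}$;

(iii) the set in \eqref{time} is empty.

\noindent Their proof imports the derivative of $\tau^u$ from \cite{Yang20}. It then builds variational and adjoint equations whose terminal times move with the perturbation, and proves that their solutions converge.

The present paper makes two contributions.

\textbf{(a)} We replace that construction by one identity. We continue each backward state beyond its horizon by the increments of $\Psi(X^{\bar u})$. A change of horizon then becomes a source term in a backward equation on the fixed interval $[0,T]$, and one application of It\^o's product rule expands the cost in the control and the horizon together (Lemma \ref{expansion}). The constraint is itself a cost of the form \eqref{cost}, so the same lemma differentiates $\tau^u$. Beyond It\^o calculus, only well-posedness and the basic $L^2$ estimates for Lipschitz equations are quoted.

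\textbf{(b)} We correct the statement. Parts (i) and (ii) of \cite[Theorem 2.5]{WY} are false as printed, so we do not prove them in that form. We prove the integrated inequalities from which they were deduced in \cite{WY}, and a valid pointwise version. In these two cases we add a Lebesgue point condition at $\tau^{\bar u}$, which cannot simply be omitted. Part (iii) is proved unchanged.

Several ingredients come from earlier work. Writing a cost increment through the Hamiltonian goes back to Rozonoer \cite{Roz}. For stochastic problems with a fixed horizon, see Mou and Yong \cite{MY} and, for FBSDEs, Meng, Shi and Tang \cite{MST}. Comparing a backward state over a short interval with the It\^o expansion of its terminal function is the idea behind the representation of generators in \cite{BCHMP}. An additional adjoint equation for the terminal time appears in \cite{ShiYang,Yang25}. Our pointwise inequality is the recursive counterpart of the one in \cite[Theorem 2.6]{Yang25}, where a Lebesgue point condition is imposed on the drift of the constraint.

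Section \ref{s2} sets up the problem and states the theorem. Section \ref{s3} contains the expansion and the derivative of the terminal time. Section \ref{s4} proves the theorem and gives the counterexamples, and Section \ref{s5} concludes.

\section{Varying terminal time optimal control problem}\label{s2}

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. The space $\cM$ consists of the progressive processes with $\E\int_0^T|x|^2dt<\infty$, and $\cS$ consists of the continuous adapted processes with $\E\sup_t|x(t)|^2<\infty$. A dot denotes the Euclidean product of vectors or matrices.

Let $U$ be a nonempty convex subset of a Euclidean space, and let $\cU$ be the set of $U$-valued processes in $\cM$. The state $(X^u,Y^u,Z^u)$ takes values in $\R^n\times\R^m\times\R^{m\times d}$, and $X^u$ is defined on all of $[0,T]$. A control is \emph{optimal} if it minimizes $J(u,\tau^u)$ over $\cU$.

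\begin{assumption}\label{A1}
The functions $f,\sigma,g,l$ are progressive and are $C^1$ in $\theta=(x,y,z,u)$. At some fixed $\theta$, the processes $f,\sigma,g,|l|^{1/2}$ belong to $\cM$. The functions $\Psi,\beta,\gamma,\Phi$ are deterministic and $C^1$.
\end{assumption}

\begin{assumption}\label{A2}
The first derivatives of $f,\sigma,g,\Psi$ are bounded. Those of $l,\beta,\gamma$ have at most linear growth, uniformly in $(t,\omega)$.
\end{assumption}

\begin{assumption}\label{A3}
The functions $\Psi,\beta,\Phi$ are $C^2$, with uniformly continuous first and second derivatives.
\end{assumption}

\begin{remark}
These are the assumptions of \cite{WY}, without differentiability in $t$ and without the third derivative of $\Phi$. We have made explicit two conventions used there: the coefficients are integrable, and $\Psi,\beta,\gamma,\Phi$ are treated as deterministic.

For $\varphi=\Psi,\beta,\Phi$, Assumption \ref{A3} implies that $\varphi_{xx}$ is bounded, so $\varphi_x$ has linear growth. Indeed, if $\varphi_x$ and $\varphi_{xx}$ vary by at most $1$ over distances up to $r$, then $r|\varphi_{xx}(x)e|\le1+r$ for every unit vector $e$.
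\end{remark}

Fix an optimal control $\bar u$ and put $\tau=\tau^{\bar u}$. We assume $\tau>0$, since otherwise there is nothing to prove. Let $(\bar X,\bar Y,\bar Z)$ be the optimal state. For a $C^2$ function $\varphi$, applied componentwise, write
\[
\mathcal A\varphi(t,x,u)=\varphi_x(x)\cdot f(t,x,u)+\tfrac12\sum_{j=1}^d\sigma^j(t,x,u)^\top\varphi_{xx}(x)\sigma^j(t,x,u),
\]
and set
\begin{gather*}
\tilde\Psi(t)=\mathcal A\Psi(t,\bar X(t),\bar u(t)),\qquad
\tilde\beta(t)=\E[\mathcal A\beta(t,\bar X(t),\bar u(t))],\\
h^u(t)=\E[\mathcal A\Phi(t,X^u(t),u(t))].
\end{gather*}
By It\^o's formula, $R=\Psi(\bar X)\in\cS$ satisfies
\[
dR=\tilde\Psi\,dt+S\,dW,\qquad S=\Psi_x(\bar X)\sigma(t,\bar X,\bar u)\in\cM .
\]
Since $\bar Y(\tau)=R(\tau)$, we may continue the optimal state by $(\bar Y,\bar Z)=(R,S)$ on $(\tau,T]$. Put $\bar\Theta=(\bar X,\bar Y,\bar Z,\bar u)$. A bar over a coefficient, or over one of its derivatives, means evaluation at $(t,\bar\Theta(t))$.

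The Hamiltonian and the adjoint equations on $[0,\tau]$ are those of \cite{Peng,WY}:
\begin{gather}
H(t,\theta)=p(t)\cdot f(t,x,u)+k(t)\cdot\sigma(t,x,u)+q(t)\cdot g(t,\theta)+l(t,\theta),\notag\\
\label{adj}
\begin{cases}
-dq=\bar H_y\,dt+\bar H_z\,dW, & q(0)=-\gamma_y(\bar Y(0)),\\
-dp=\bar H_x\,dt-k\,dW, & p(\tau)=\beta_x(\bar X(\tau))-\Psi_x(\bar X(\tau))^\top q(\tau).
\end{cases}
\end{gather}
These equations are linear, with bounded coefficients and square integrable data. Solving first for $q$ and then for $(p,k)$ gives a unique solution with $p,q\in\cS$ and $k\in\cM$. In the same way, the constraint has a Hamiltonian $K=p^0\cdot f+k^0\cdot\sigma$, where
\begin{equation}\label{adj0}
-dp^0=\bar K_x\,dt-k^0\,dW,\qquad p^0(\tau)=\Phi_x(\bar X(\tau)).
\end{equation}

The endpoint term of \cite{WY} is
\[
\cL=-q(\tau)\cdot D(\tau)-c(\tau),\qquad\text{where}\quad D=\bar g-\tilde\Psi,\quad c=\E[\bar l\,]+\tilde\beta .
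\]
It evaluates $\bar u$ and $\bar Z$ at one instant, although the problem determines them only for almost every $t$. The next assumption says that these values are the limiting ones.

\begin{assumption}\label{A4}
The time $\tau$ is a Lebesgue point of $D$ and $c$. That is, $D(\tau)\in L^2(\Omega)$, $c(\tau)$ is finite, and, as $s\to\tau$ in $[0,T]$,
\[
\int_\tau^s\big(\|D(t)-D(\tau)\|_2+|c(t)-c(\tau)|\big)\,dt=o(|s-\tau|).
\]
\end{assumption}

This assumption is not listed in \cite{WY}, but limits of this kind are used in the proof there, for instance in (3.12) and (3.14). Remark \ref{suff} gives a sufficient condition in terms of $\bar u$.

For $u\in\cU$ put $v=u-\bar u$ and $u_\rho=\bar u+\rho v\in\cU$, where $0\le\rho\le1$. In \cite{WY}, $\bar h(v,t)$ denotes the limit of $\rho^{-1}(h^{u_\rho}(t)-h^{\bar u}(t))$ as $\rho\downarrow0$. Only its integral is needed, and we read it as
\begin{equation}\label{hbar}
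\int_0^\tau\bar h(v,t)\,dt:=\lim_{\rho\downarrow0}\int_0^\tau\frac{h^{u_\rho}(t)-h^{\bar u}(t)}{\rho}\,dt .
\end{equation}
We shall see that this limit always exists. It is the ordinary integral of $\bar h$ whenever the quotients converge in $L^1(0,\tau)$.

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\bar u$ be optimal. In cases (i) and (ii), suppose also that $h^{\bar u}$ is continuous at $\tau$, that $h^{\bar u}(\tau)\ne0$, and that Assumption \ref{A4} holds. For $u\in\cU$ and $v=u-\bar u$, consider the inequalities
\begin{gather}
\E\int_0^\tau\bar H_u(t)\cdot v(t)\,dt+\frac{\E[\cL]}{h^{\bar u}(\tau)}\int_0^\tau\bar h(v,t)\,dt\ge0,\label{I1}\\
\E\int_0^\tau\bar H_u(t)\cdot v(t)\,dt\ge0.\label{I2}
\end{gather}

(i). In case (i), every $u\in\cU$ satisfies \eqref{I1}.

(ii). In case (ii), every $u\in\cU$ satisfies \eqref{I1} or \eqref{I2}.

(iii). In case (iii), every $u\in\cU$ satisfies \eqref{I2}.

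\noindent Moreover, there is a constant $\lambda$ such that
\begin{equation}\label{point}
\big(\bar H_u(t)+\lambda\bar K_u(t)\big)\cdot(w-\bar u(t))\ge0
\quad\text{for all }w\in U,\ \text{a.e. }t\in[0,\tau),\ \text{a.s.}
\end{equation}
With $\Lambda=\E[\cL]/h^{\bar u}(\tau)$, one can take $\lambda=\Lambda$ in case (i), $\lambda=\mu\Lambda$ for some $\mu\in[0,1]$ in case (ii), and $\lambda=0$ in case (iii).
\end{theorem}

\begin{remark}
In case (i), \cite[Theorem 2.5]{WY} asserts that for all $u\in\cU$,
\begin{equation}\label{printed}
\bar H_u(t)\cdot v(t)+\cL\,\frac{\bar h(v,t)}{h^{\bar u}(\tau)}\ge0\quad\text{for a.e. }t\in[0,\tau),\ \text{a.s.}
\end{equation}
In case (ii) it asserts \eqref{printed} or $\bar H_u\cdot v\ge0$, and in case (iii) it asserts $\bar H_u\cdot v\ge0$. The last assertion is \eqref{point} with $\lambda=0$.

Inequality \eqref{I1} is \eqref{printed} integrated over $(t,\omega)$. The final step of the proof in \cite{WY} removes this integral. That step fails because $\bar h(v,t)$ is an expectation which depends on the whole past of $v$; see Examples \ref{ex1} and \ref{ex2}. To localize correctly, one first rewrites \eqref{hbar} as $\E\int_0^\tau\bar K_u\cdot v\,dt$, and this leads to \eqref{point}.
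\end{remark}

\section{Preliminary results}\label{s3}

We use two standard estimates; see \cite[Chapters 3 and 4]{Zhang}. Let $x,y\in\cS$ and $z\in\cM$, and let $F\ge0$ be progressive. If $dx=A\,dt+B\,dW$, $x(0)=0$ and $|A|+|B|\le C|x|+F$, then
\begin{equation}\label{fwd}
\|x\|_{\cS}\le C'\|F\|_{\cM}.
\end{equation}
If $dy=A\,dt+z\,dW$ and $|A|\le C(|y|+|z|)+F$, then
\begin{equation}\label{bwd}
\|y\|_{\cS}+\|z\|_{\cM}\le C'\Big(\|y(T)\|_2+\Big\|\int_0^TF\,dt\Big\|_2\Big).
\end{equation}
Here $C'$ depends only on $C$, $T$ and the dimensions.

Fix $u\in\cU$, let $v$ and $u_\rho$ be as above, and define
\[
a(v)=\E\int_0^\tau\bar H_u\cdot v\,dt,\qquad b(v)=\E\int_0^\tau\bar K_u\cdot v\,dt .
\]
The first lemma uses neither the optimality of $\bar u$ nor the definition of $\tau$.

\begin{lemma}\label{expansion}
Let Assumptions \ref{A1}--\ref{A3} and \ref{A4} hold. For $s\in[0,T]$, as $\varepsilon:=\rho+|s-\tau|\to0$,
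\begin{equation}\label{exp}
J(u_\rho,s)-J(\bar u,\tau)=\rho\,a(v)+(\tau-s)\E[\cL]+o(\varepsilon).
\end{equation}
For $s=\tau$, the term with $\cL$ is absent and Assumption \ref{A4} is not needed.
\end{lemma}

\begin{proof}
\textbf{Step 1: a common interval.} Let $(X,Y,Z)$ be the state with control $u_\rho$ and horizon $s$. For $t>s$ put
\[
Y(t)=Y(s)+R(t)-R(s),\qquad Z(t)=S(t).
\]
On $[0,T]$ define
\begin{gather*}
\delta X(t)=X(t\wedge s)-\bar X(t\wedge s),\qquad\delta Y=Y-\bar Y,\qquad\delta Z=Z-\bar Z,\\
\delta\Theta=(\delta X,\delta Y,\delta Z,\rho v),\qquad
\delta\varphi=\varphi(t,\bar\Theta+\delta\Theta)-\varphi(t,\bar\Theta).
\end{gather*}
Write $\one_s$ for the indicator of $[0,s]$. The drift of $Y$ is $\one_s(\bar g+\delta g)+(1-\one_s)\tilde\Psi$, and the drift of $\bar Y$ is $\one_\tau\bar g+(1-\one_\tau)\tilde\Psi$. Hence
\begin{equation}\label{diff}
\begin{aligned}
d\,\delta X&=\one_s(\delta f\,dt+\delta\sigma\,dW),&\delta X(0)&=0,\\
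d\,\delta Y&=\big(\one_s\,\delta g+(\one_s-\one_\tau)D\big)dt+\delta Z\,dW,&\delta Y(T)&=\Psi(X(s))-\Psi(\bar X(s)).
\end{aligned}
\end{equation}
The functions $f,\sigma,g,\Psi$ are Lipschitz. So \eqref{fwd} gives $\|\delta X\|_{\cS}=O(\rho)$. Then \eqref{bwd}, Minkowski's inequality and Assumption \ref{A4} give
\begin{equation}\label{size}
\|\delta Y\|_{\cS}+\|\delta Z\|_{\cM}\le C\rho+C\Big|\int_\tau^s\|D(t)\|_2\,dt\Big|=O(\varepsilon).
\end{equation}

\textbf{Step 2: an exact identity.} Continue the adjoint processes by $(p,k,q)=(p(\tau),0,q(\tau))$ on $(\tau,T]$, and let $\nabla$ denote the gradient in $\theta$. Apply It\^o's formula to $p\cdot\delta X+q\cdot\delta Y$ on $[0,T]$. Each stochastic integrand is a product of a process in $\cS$ and a process in $\cM$, so the stochastic integrals have mean zero by the Burkholder--Davis--Gundy inequality. From \eqref{adj} and \eqref{diff},
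\begin{multline*}
\E\big[p(\tau)\cdot\delta X(s)+q(\tau)\cdot\delta Y(T)\big]+\gamma_y(\bar Y(0))\cdot\delta Y(0)\\
=\E\int_0^s(\delta H-\delta l)\,dt+\E\int_\tau^sq\cdot D\,dt-\E\int_0^\tau\nabla\bar H\cdot\delta\Theta\,dt+\rho\,a(v).
\end{multline*}
Since $\E[\beta(\bar X(s))-\beta(\bar X(\tau))]=\int_\tau^s\tilde\beta\,dt$, we also have
\begin{multline*}
J(u_\rho,s)-J(\bar u,\tau)=\E\int_0^s\delta l\,dt+\int_\tau^sc\,dt\\
+\E[\beta(X(s))-\beta(\bar X(s))]+\gamma(Y(0))-\gamma(\bar Y(0)).
\end{multline*}
Put $G(x)=\beta(x)-q(\tau)\cdot\Psi(x)$, so that $p(\tau)=G_x(\bar X(\tau))$. Eliminating $\delta l$ between the two displays yields
\begin{equation}\label{identity}
J(u_\rho,s)-J(\bar u,\tau)=\rho\,a(v)+\int_\tau^s\big(\E[q\cdot D]+c\big)dt+r_1+r_2+r_3,
\end{equation}
where
\begin{align*}
r_1&=\E\int_0^T\big(\one_s\,\delta H-\one_\tau\nabla\bar H\cdot\delta\Theta\big)dt,\\
r_2&=\E\big[G(X(s))-G(\bar X(s))-G_x(\bar X(\tau))\cdot\delta X(s)\big],\\
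r_3&=\gamma(Y(0))-\gamma(\bar Y(0))-\gamma_y(\bar Y(0))\cdot\delta Y(0).
\end{align*}

\textbf{Step 3: the remainders.} The process $q$ is continuous in $L^2(\Omega)$. By Assumption \ref{A4} and the Cauchy--Schwarz inequality, the integral in \eqref{identity} is therefore $(\tau-s)\E[\cL]+o(|s-\tau|)$. Since $Y(0)$ is deterministic, \eqref{size} gives $r_3=o(\varepsilon)$. Next,
\begin{align*}
|r_1|^2&\le\|\delta\Theta\|_{\cM}^2\int_0^1\big\|\one_s\nabla H(\cdot,\bar\Theta+\eta\,\delta\Theta)-\one_\tau\nabla\bar H\big\|_{\cM}^2\,d\eta,\\
|r_2|^2&\le\|\delta X(s)\|_2^2\int_0^1\big\|G_x(\bar X(s)+\eta\,\delta X(s))-G_x(\bar X(\tau))\big\|_2^2\,d\eta .
\end{align*}
The first factors are $O(\varepsilon^2)$ by Step 1. In the second factors, the differences tend to zero in measure, because $\nabla H$ and $G_x$ are continuous. Their squares are uniformly integrable, because
\[
|\nabla H(t,\theta)|\le C(1+|p(t)|+|k(t)|+|q(t)|+|\theta|),\qquad|G_x(x)|\le C(1+|q(\tau)|+|x|),
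\]
and the arguments converge in $L^2$. By Vitali's theorem the second factors tend to zero. Thus $r_1$ and $r_2$ are $o(\varepsilon)$, which proves \eqref{exp}.

If $s=\tau$, the integrals from $\tau$ to $s$ vanish and Assumption \ref{A4} is never used.
\end{proof}

We now apply Lemma \ref{expansion} with $(g,\Psi,l,\gamma,\beta)$ replaced by $(0,0,0,0,\Phi)$. The cost becomes
\[
\phi_\rho(s):=\E[\Phi(X^{u_\rho}(s))]=\Phi(x_0)+\int_0^sh^{u_\rho}(t)\,dt,
\]
and we have $q=0$, $H=K$, $D=0$ and $c=h^{\bar u}$. Taking $s=\tau$ shows that the limit \eqref{hbar} exists, and that
\begin{equation}\label{dual}
\int_0^\tau\bar h(v,t)\,dt=b(v).
\end{equation}
If $h^{\bar u}$ is continuous at $\tau$, then Assumption \ref{A4} holds for these data, and the lemma gives
\begin{equation}\label{exp0}
\phi_\rho(s)-\phi_0(\tau)=\rho\,b(v)+(s-\tau)h^{\bar u}(\tau)+o(\rho+|s-\tau|).
\end{equation}

\begin{lemma}\label{hitting}
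Let the hypotheses of Theorem \ref{main} hold, and put $\tau_\rho=\tau^{u_\rho}$. Then $\tau_\rho\to\tau$ as $\rho\downarrow0$, and in case (iii) $\tau_\rho=T$ for all small $\rho$. In cases (i) and (ii),
\[
\frac{\tau-\tau_\rho}{\rho}\to\frac{b(v)}{h^{\bar u}(\tau)}
\]
along every sequence $\rho\downarrow0$ on which $\tau_\rho<T$.
\end{lemma}

\begin{proof}
The functions $\phi_\rho$ are continuous. They converge uniformly to $\phi_0$, by \eqref{fwd} and the linear growth of $\Phi_x$. In case (iii) we have $\max\phi_0<\alpha$, so $\tau_\rho=T$ for small $\rho$.

In the other cases, $\phi_0<\alpha$ on $[0,\tau)$ and $\phi_0(\tau)=\alpha$. Hence $\liminf\tau_\rho\ge\tau$, and the nonzero derivative $\phi_0'(\tau)=h^{\bar u}(\tau)$ is positive. If $\tau<T$, then $\phi_0>\alpha$ immediately to the right of $\tau$, so $\limsup\tau_\rho\le\tau$. If $\tau=T$, this bound is automatic. Thus $\tau_\rho\to\tau$.

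When $0<\tau_\rho<T$ we have $\phi_\rho(\tau_\rho)=\alpha$, and \eqref{exp0} becomes
\[
0=\rho\,b(v)+(\tau_\rho-\tau)h^{\bar u}(\tau)+o(\rho+|\tau_\rho-\tau|).
\]
Since $h^{\bar u}(\tau)\neq0$, this gives first $\tau_\rho-\tau=O(\rho)$ and then the stated limit.
\end{proof}

\section{Stochastic maximum principle}\label{s4}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $u\in\cU$. Optimality gives $J(u_\rho,\tau_\rho)-J(\bar u,\tau)\ge0$. We divide by $\rho$ and use Lemmas \ref{expansion} and \ref{hitting}.

If $\tau_\rho<T$ along some sequence $\rho\downarrow0$, we obtain $a(v)+\Lambda b(v)\ge0$, which is \eqref{I1} by \eqref{dual}. Otherwise $\tau_\rho=T=\tau$ for all small $\rho$, and we obtain $a(v)\ge0$, which is \eqref{I2}. In case (i) the first situation always occurs, and in case (iii) the second does. This proves (i)--(iii).

In case (ii), we have shown that the convex set
\[
\big\{\big(a(u-\bar u),\ a(u-\bar u)+\Lambda b(u-\bar u)\big):u\in\cU\big\}\subset\R^2
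\]
misses the open negative quadrant. Separating these two sets gives a vector $(1-\mu,\mu)$, with $\mu\in[0,1]$, whose product with every point of the first set is nonnegative. So in all three cases, with $\lambda$ as stated,
\[
\E\int_0^\tau(\bar H_u+\lambda\bar K_u)\cdot(u-\bar u)\,dt\ge0\qquad\text{for all }u\in\cU .
\]
Given $w\in U$, take $u=w$ on the progressive set where $t<\tau$ and $(\bar H_u+\lambda\bar K_u)\cdot(w-\bar u)<0$, and take $u=\bar u$ elsewhere. It follows that this set is $dt\otimes d\mathbb P$-null. Letting $w$ run through a countable dense subset of $U$ proves \eqref{point}.
\end{proof}

The following examples explain the changes to the statement. In all of them $n=m=d=1$, $x_0=0$, $\alpha=1$, $\Phi(x)=x$, and $\sigma,g,\Psi,\beta,\gamma$ vanish, so $q=0$. All the hypotheses of \cite[Theorem 2.5]{WY} hold. Assumption \ref{A4} also holds in the first two.

\begin{example}[The printed part (i) is false]\label{ex1}
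We change the running cost in the example of \cite{WY}. Let $T=1$, $U=[1,2]$ and $f=l=x+u$. Every control has $\tau^u\le\ln2$ and cost $\E[X^u(\tau^u)]=1$, so every control is optimal. For $\bar u\equiv1$,
\[
\tau=\ln2,\qquad h^{\bar u}(t)=e^t,\qquad\cL=-2,\qquad\bar H_u=p+1=2e^{-t}.
\]
For $u\equiv2$ we have $h^{u_\rho}(t)=(1+\rho)e^t$, so $\bar h(v,t)=e^t$. The left side of \eqref{printed} is $2e^{-t}-e^t$, which is negative for $\frac12\ln2<t<\ln2$.

Its integral over $[0,\ln2]$ is zero, in agreement with \eqref{I1}. Also $\bar K_u=2e^{-t}$ and $\Lambda=-1$, so \eqref{point} holds with equality.
\end{example}

\begin{example}[The printed part (ii) is false]\label{ex2}
Let $T=1$, $U=[0,2]$, $f=u$ and $l=-1-u$. The cost is $-\tau^u-\E[X^u(\tau^u)]\ge-2$, and $\bar u\equiv1$ attains this bound in case (ii). Here
\[
h^{\bar u}=1,\qquad\cL=2,\qquad\bar H_u=-1,\qquad\bar K_u=1,\qquad\bar h(v,t)=\E[v(t)].
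\]
For deterministic $v$, the two printed alternatives read $v(t)\ge0$ a.e.\ and $-v(t)\ge0$ a.e. Both fail for the control equal to $0$ on $[0,\frac12)$ and to $2$ on $[\frac12,1]$.

Moreover, \eqref{I1} fails for $u\equiv0$ and \eqref{I2} fails for $u\equiv2$. So the alternative in Theorem \ref{main}(ii) must depend on $u$. Inequality \eqref{point} holds only for $\mu=\frac12$.
\end{example}

\begin{example}[Assumption \ref{A4} cannot be omitted]\label{ex3}
Let $T=2$, $U=[1,2]\times[0,1]$, $f=u_1$ and $l=u_1+u_2$. The cost is $1+\E\int_0^{\tau^u}u_2\,dt\ge1$. Hence the control $\bar u$ equal to $(1,0)$ on $[0,1)$ and to $(1,1)$ on $[1,2]$ is optimal. It has $\tau=1<T$, $h^{\bar u}\equiv1$, $\bar H_u=(1,1)$ and $\cL=-2$. For $v\equiv(1,0)$, the left side of \eqref{I1} equals $-1$.
\end{example}

\begin{remark}\label{suff}
Assumption \ref{A4} holds if the coefficients are deterministic and jointly continuous, $\E\int_0^T|\bar u|^4dt<\infty$, and $\bar u$ is continuous at $\tau$ in $L^4(\Omega)$. Here we take $\bar Z(\tau)=S(\tau)$.

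Indeed, $\bar X$ is then continuous in $L^4(\Omega)$. Hence $D\in\cM$, the processes $\tilde\Psi$ and $S$ are continuous at $\tau$ in $L^2(\Omega)$, and $\tilde\beta$ is continuous at $\tau$. On $[0,\tau]$ we have $d(\bar Y-R)=D\,dt+(\bar Z-S)\,dW$, and $\bar Y-R$ vanishes at $\tau$. For $s<\tau$ and $\xi=\int_s^\tau D\,dt$, this gives $\int_s^\tau(\bar Z-S)\,dW=\E[\xi\mid\mathcal F_s]-\xi$. Therefore
\[
\E\int_s^\tau|\bar Z-S|^2dt\le\E|\xi|^2\le(\tau-s)\,\E\int_s^\tau|D|^2dt=o(\tau-s).
\]
As $\bar Z=S$ after $\tau$, it follows that $\int_\tau^s\|\bar\Theta(t)-\bar\Theta(\tau)\|_2^2\,dt=o(|s-\tau|)$ from both sides. The bounds on the derivatives of $g$ and $l$, and their continuity in $t$, now give Assumption \ref{A4}.

Left continuity of $\bar u$ at $\tau$ is enough for applying the theorem: replacing $\bar u(t)$ by $\bar u(\tau)$ for $t>\tau$ changes neither $\tau$ nor the cost.
\end{remark}

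\section{Conclusion}\label{s5}

The maximum principle for recursive problems with varying terminal time follows from the single identity \eqref{identity}, applied to the cost and to the constraint. When the threshold is never reached, this gives the result of \cite{WY} as printed. When it is reached, the printed pointwise inequalities are false. Under the additional Lebesgue point condition, their correct forms are the integrated inequalities of Theorem \ref{main} and the pointwise inequality \eqref{point}.

\end{document}
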